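\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,booktabs,fullpage,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\ps}{W^{1,p}(\Omega)}
\newcommand{\pz}{W^{1,p}_0(\Omega)}
\newcommand{\pb}{W^{1-\frac1p,p}(\partial\Omega)}
\newcommand{\pis}{W^{-1,p'}(\Omega)}
\DeclareMathOperator{\diver}{div}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\osc}{osc}

\begin{document}

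\title{An error-equivalent loss and the optimal C\'ea exponent for physics-informed neural networks for the $p$-Laplace equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For physics-informed neural networks (PINNs) applied to the $p$-Laplace equation, Choi, Ko, and Kwon bounded the $W^{1,p}$ error by the loss, and by the best approximation error, raised to the power $\min\{p-1,\frac1{p-1}\}$. We introduce a residual loss that couples the interior and boundary residuals through the linearized operator, and we raise both exponents to
\[
\kappa(p)=\min\Big\{\frac p2,\;1,\;\frac4p\Big\}.
\]
For $2\le p\le4$, the new loss is globally equivalent to the $W^{1,p}$ error, and C\'ea's lemma holds in the same form as for a linear equation. The estimates require no additional regularity, no smallness assumption, and no exact boundary values. They extend to parametric problems and, on a cube, to finitely many trigonometric test functions. We also prove that $\kappa(p)$ is optimal, both among losses that are weakly lower semicontinuous in the source term and among methods that apply the source term to finitely many test functions. Within these classes, linear estimates hold exactly when $2\le p\le4$.
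\end{abstract}

\section{Introduction}

Physics-informed neural networks (PINNs) \cite{RPK} approximate the solution of a partial differential equation by minimizing its residuals over a class of networks. Their analysis rests on two estimates. An \textit{a posteriori} estimate bounds the error by the loss, and a C\'ea-type estimate compares the error of a trained network with that of the best network in the class. For linear equations both are well understood \cite{ZMM,BDPS}. If the residuals are measured in the norms of a stable weak formulation, as in variational and dual-norm methods \cite{KZK,TPM,ZBYZ}, the loss is equivalent to the error and its minimizers are quasi-optimal. Cort\'es Castillo, Dahmen, and Gopalakrishnan \cite{CDG} recently obtained such equivalences for nonlinear problems that satisfy a local inf-sup condition. They point out that their theory does not cover the $p$-Laplacian.

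For the $p$-Laplace equation, Choi, Ko, and Kwon \cite{CKK} measure the interior residual in $W^{-1,p'}$ and the boundary residual in $W^{1-1/p,p}$. Writing $\calL_0$ for their loss, $u^*$ for the solution, and $\delta$ for the optimization error, they prove under a smallness assumption that
\begin{equation}\label{intro}
\|v_\theta-u^*\|_{W^{1,p}}\le C\calL_0(v_\theta)^{\beta},\qquad
\|v_\theta-u^*\|_{W^{1,p}}\le C\Big(\delta(v_\theta)+\inf_{w\in\NN_\Theta}\|w-u^*\|_{W^{1,p}}\Big)^{\beta},
\end{equation}
with $\beta=\min\{p-1,\frac1{p-1}\}$ \cite[Theorems 4.5 and 4.7]{CKK}. Part of the approximation rate is therefore lost for every $p\ne2$. Dual-norm residual minimization with finite elements is studied in \cite{MPRR}, and other neural methods for this equation in \cite{HLWXZ,ACPRS}.

Better exponents are known for energy minimization when the boundary condition holds exactly. For finite elements, the C\'ea exponent $\min\{\frac p2,\frac2p\}$ is classical \cite{Chow}. It also follows from quasi-optimality in the quasi-norm, or natural distance, of Barrett and Liu \cite{BL}, which Kaltenbach and Zeinhofer \cite{KZ} established for the Deep Ritz method with arbitrary conforming classes. Two-sided \textit{a posteriori} estimates are available in the same distance, from residuals \cite{DK} or from convex duality \cite{Repin,GO}. Converting these results to the $W^{1,p}$ norm again loses a power whenever $p\neq2$.

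In this paper, we determine how much of this loss is unavoidable. The exponents compare as follows.
\begin{center}
\begin{tabular}{lccc}
\toprule
 & $1<p<2$ & $2\le p\le4$ & $p>4$\\
\midrule
Dual-norm PINNs \cite{CKK} & $p-1$ & $1/(p-1)$ & $1/(p-1)$\\
Energy minimization, exact boundary values \cite{Chow,KZ} & $p/2$ & $2/p$ & $2/p$\\
This paper & $p/2$ & $1$ & $4/p$\\
\bottomrule
\end{tabular}
\end{center}
We make three contributions.
\begin{itemize}
\item[1.] \textbf{A coupled loss with improved estimates}: We construct an explicit residual loss for which \eqref{intro} holds with $\beta=\kappa(p):=\min\{\frac p2,1,\frac4p\}$. If a linear term is added on the right, no smallness is needed (Theorems \ref{thm:post} and \ref{thm:cea}). For $2\le p\le4$, the loss is equivalent to the $W^{1,p}$ error, with constants independent of the data.
\item[2.] \textbf{Finite test spaces and parametric problems}: On a cube, the same exponent is attained with finitely many trigonometric test functions, up to an explicit truncation error (Theorem \ref{thm:finite}). It also carries over to parametric problems, where the range of exponents may contain $p=2$ (Theorem \ref{thm:para}).
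\item[3.] \textbf{Optimality}: On every bounded Lipschitz domain, $\kappa(p)$ cannot be improved by a loss that is bounded by the error and weakly lower semicontinuous in the source term, nor by a method that uses finitely many test functions (Theorem \ref{thm:opt}).
\end{itemize}
Our loss differs from $\calL_0$, and Example \ref{ex:old} shows that a change is necessary. For $p<2$, the value $p/2$ is the classical one. Our contribution in that range is to attain it with a loss that certifies the error and allows inexact boundary values, and to prove the matching lower bound.

Section \ref{sec:prelim} fixes the notation and collects standard tools. Section \ref{sec:loss} explains the limitation of $\calL_0$ and defines the new loss. The error estimates are proved in Section \ref{sec:err} and extended to parametric problems in Section \ref{sec:para}. Section \ref{sec:opt} contains the lower bounds, and Section \ref{sec:concl} concludes.

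\section{Preliminary}\label{sec:prelim}

\subsection{Notations and auxiliary results}

Let $\Omega\subset\R^d$, $d\ge1$, be a bounded Lipschitz domain, let $1<p<\infty$, and let primes denote H\"older conjugates. We write $\|\cdot\|_p$ and $\|\cdot\|_{k,p}$ for the norms of $L^p(\Omega)$ and $W^{k,p}(\Omega)$, and $\gamma$ for the trace operator. The notation $a\lesssim b$ means that $a\le C_pb$ with $C_p$ depending only on $p$, and $a\simeq b$ means $a\lesssim b\lesssim a$. Constants $c,C>0$ may also depend on $\Omega$ and on the number $M$ in \eqref{setup}. In Sections \ref{sec:prelim}--\ref{sec:para}, all constants are uniform for $p$ in compact subsets of $(1,\infty)$.

The Poincar\'e--Wirtinger inequality and the trace inequality in $W^{1,1}(\Omega)$ give
\begin{equation}\label{poincare}
C^{-1}\|w\|_{1,p}\le\|\nabla w\|_p+\Big|\int_{\partial\Omega}\gamma w\dd s\Big|\le C\|w\|_{1,p}\qquad\text{for all }w\in\ps.
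\end{equation}
The next inequalities are standard; see \cite{BL,DE} and \cite[Lemma 4.1]{CKK}. Their constants do not depend on $d$, since two vectors lie in a plane.

\begin{lemma}\label{lem:alg}
Let $1<s<\infty$ and $S_s(\xi):=|\xi|^{s-2}\xi$. For $\xi\neq\zeta$ in $\R^d$, the quantities
\[
(S_s(\xi)-S_s(\zeta))\cdot(\xi-\zeta),\qquad |S_s(\xi)-S_s(\zeta)|\,|\xi-\zeta|,\qquad(|\xi|+|\zeta|)^{s-2}|\xi-\zeta|^2
\]
are comparable, with constants depending only, and continuously, on $s$.
\end{lemma}

We set $S:=S_p$, which is a bijection of $\R^d$. For $2\le\ell\le4$ and $\xi,\zeta,\tau\in\R^d$, let
\[
D_\ell(\xi,\zeta):=(|\xi|+|\zeta|)^{p-\ell}|\xi-\zeta|^\ell,\qquad
G(\zeta,\tau):=\frac{|\zeta|^p}{p}+\frac{|\tau|^{p'}}{p'}-\zeta\cdot\tau,
\]
with $D_\ell(0,0):=0$. Then $D_\ell\le D_2$, $G\ge0$, and $G(\zeta,S(\zeta))=0$. For $a,t\ge0$, we further define
\[
\Phi_\ell(a,t):=\int_0^t\max\{a,s\}^{p-\ell}s^{\ell-1}\dd s,\qquad
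\Phi_\ell^*(a,t):=\int_0^t\max\{a^{p-1},s\}^{p'-\ell'}s^{\ell'-1}\dd s.
\]
For $\ell=2$, these are the shifted N-functions of \cite{DE}, in the form used in \cite{DFTW}. The two integrands are increasing in $s$ and inverse to each other, so $\Phi_\ell(a,\cdot)$ and $\Phi^*_\ell(a,\cdot)$ are conjugate convex functions. Comparing each integrand with its values at $t/2$ and $t$, we find
\begin{equation}\label{growth}
\Phi_\ell(a,t)\simeq(a+t)^{p-\ell}t^\ell,\qquad\Phi^*_\ell(a,t)\simeq(a^{p-1}+t)^{p'-\ell'}t^{\ell'}.
\end{equation}
In particular, $\Phi_2^*(a,2t)\lesssim\Phi_2^*(a,t)$, and hence
\begin{equation}\label{doubling}
\Phi_2^*(a,t_1+t_2)\lesssim\Phi_2^*(a,t_1)+\Phi_2^*(a,t_2).
\end{equation}

\begin{lemma}\label{lem:D}
For $2\le\ell\le4$ and $\xi,\xi',\zeta\in\R^d$, we have
\begin{gather}
D_\ell(\xi,\zeta)\simeq\Phi_\ell(|\xi|,|\zeta-\xi|),\label{D1}\\
D_\ell(\xi,\zeta)\lesssim D_\ell(\xi,\xi')+D_\ell(\xi',\zeta),\label{D2}\\
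G(\xi,S(\zeta))\simeq D_2(\xi,\zeta)\simeq\Phi_2^*(|\xi|,|S(\zeta)-S(\xi)|).\label{D3}
\end{gather}
\end{lemma}

\begin{proof}
Since $|\xi|+|\zeta-\xi|\simeq|\xi|+|\zeta|$, \eqref{growth} implies \eqref{D1}. Lemma \ref{lem:alg} with $s=1+p/\ell$ gives $D_\ell(\xi,\zeta)\simeq|S_s(\xi)-S_s(\zeta)|^\ell$, which implies \eqref{D2}. By Lemma \ref{lem:alg} and \eqref{D1},
\[
G(\xi,S(\zeta))=\int_0^1\big(S(\zeta+t(\xi-\zeta))-S(\zeta)\big)\cdot(\xi-\zeta)\dd t\simeq\int_0^1\Phi_2(|\zeta|,t|\xi-\zeta|)\frac{\dd t}{t}.
\]
The last integrand is at most $\Phi_2(|\zeta|,|\xi-\zeta|)$ by convexity, and it is comparable to this number for $t\ge\frac12$. This proves the first part of \eqref{D3}. Finally, \eqref{growth} and Lemma \ref{lem:alg} yield
\[
\Phi_2^*(|\xi|,|S(\zeta)-S(\xi)|)\simeq(|\xi|+|\zeta|)^{2-p}|S(\zeta)-S(\xi)|^2\simeq D_2(\xi,\zeta).\qedhere
\]
\end{proof}

We also use the following case of the Fenchel--Rockafellar theorem \cite[Theorem 1.12]{Brezis}. If $F$ is a continuous convex real-valued function on a Banach space, $F^*$ is its convex conjugate, and $T$ is a linear subspace with annihilator $T^\perp$, then
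\begin{equation}\label{FR}
\sup_{T}(-F)=\min_{T^\perp}F^*.
\end{equation}

\subsection{Neural networks}

We denote by $\NN_\Theta=\{v_\theta:\theta\in\Theta\}\subset\ps$ a class of feed-forward networks with parameter set $\Theta$, and we write
\[
\dist(u,\NN_\Theta):=\inf_{w\in\NN_\Theta}\|w-u\|_{1,p}.
\]
Our C\'ea estimates hold for any nonempty subset of $\ps$. The architecture matters only for the convergence rates, which use the following result.

\begin{theorem}[{\cite[Theorem 4.9]{GR}, in the form of \cite[Theorem 2.5]{CKK}}]\label{thm:GR}
Let $k\ge2$ be an integer and $\epsilon>0$. For $n\in\mathbb N$ and $u\in W^{k,p}(\Omega)$, there is a class $\NN_{\Theta_n}$ of $\tanh$ networks with $\mathcal O(n)$ parameters such that
\[
\dist(u,\NN_{\Theta_n})\le C_{k,\epsilon}\,n^{-\frac{k-1-\epsilon}{d}}\|u\|_{k,p},
\]
where $C_{k,\epsilon}$ is independent of $n$ and $u$.
\end{theorem}

\subsection{Overview of the \texorpdfstring{$p$}{p}-Laplace equation}

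We consider the Dirichlet problem
\begin{equation}\label{pde}
-\diver S(\nabla u)=f\quad\text{in }\Omega,\qquad u=g\quad\text{on }\partial\Omega.
\end{equation}
For $v\in\ps$, the interior and boundary residuals are defined by
\[
\langle R(v),\varphi\rangle:=\int_\Omega S(\nabla v)\cdot\nabla\varphi\dd x-\langle f,\varphi\rangle\quad(\varphi\in\pz),\qquad B(v):=\gamma v-g.
\]
The weak solution $u^*$ is the unique function at which both vanish. It minimizes the energy $\frac1p\|\nabla w\|_p^p-\langle f,w-w_g\rangle$ over $w\in w_g+\pz$, where $w_g$ is any extension of $g$. Our standing assumptions are
\begin{equation}\label{setup}
f\in\pis,\qquad g\in\pb,\qquad\|\nabla u^*\|_p\le M.
\end{equation}
An admissible $M$ is determined by the norms of $f$ and $g$ \cite[Proposition 2.10]{CKK}.

\section{A coupled residual loss for the \texorpdfstring{$p$}{p}-Laplace equation}\label{sec:loss}

\subsection{The dual-norm loss and its limitation}

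The loss of \cite{CKK} is
\[
\calL_0(v)=\|R(v)\|_{\pis}^{\max\{1,\frac1{p-1}\}}+\|B(v)\|_{\pb}.
\]
It weighs an error differently according to whether the error occurs where $\nabla u^*$ vanishes or where it does not. As a result, the exponents in \eqref{intro} cannot be improved for this loss and general classes.

\begin{example}\label{ex:old}
Let $\Omega=(-1,1)$, $u^*(x)=\max\{x,0\}$, and $\phi(x)=\max\{0,\min\{x,1-x\}\}$. For $0<s,t<\frac12$, consider the ReLU networks
\[
v_s(x)=u^*(x)+s\phi(x),\qquad w_t(x)=u^*(x)+t\phi(-x).
\]
Both have exact boundary values, and their errors are comparable to $s$ and $t$. In one dimension, $\|R(v)\|_{\pis}$ is comparable to the $L^{p'}$ distance of $S(v')-S((u^*)')$ from the constants. Hence
\[
\|R(v_s)\|_{\pis}\simeq s,\qquad\|R(w_t)\|_{\pis}\simeq t^{p-1}.
\]
We now minimize $\calL_0$ over $\{v_s,w_t\}$, with $c$ a small fixed constant. If $p>2$ and $t=cs^{1/(p-1)}$, the minimizer is $w_t$. Its error is of order $s^{1/(p-1)}$, although an error of order $s$ is available. If $p<2$ and $s=ct^{p-1}$, the minimizer is $v_s$. Its error is of order $t^{p-1}$, although an error of order $t$ is available.
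\end{example}

\subsection{Proposed framework}

We let the size of a test function depend on the trial function, and we test the two residuals together. The boundary residual is tested with the divergence-free fields
\[
\Sigma:=\Big\{\sigma\in L^{p'}(\Omega)^d:\int_\Omega\sigma\cdot\nabla\varphi\dd x=0\ \text{ for all }\varphi\in\pz\Big\}.
\]
For $\sigma\in\Sigma$, the normal trace is defined by $\langle\sigma\cdot\mathbf n,\gamma w\rangle:=\int_\Omega\sigma\cdot\nabla w\dd x$ for $w\in\ps$. For smooth $\sigma$, this is the usual boundary integral. Let
\[
m:=\begin{cases}2&\text{if }p<2,\\ p&\text{if }2\le p\le4,\\ 4&\text{if }p>4,\end{cases}
\qquad
H(\xi):=\begin{cases}0&\text{if }p<2,\\ S'(\xi)&\text{if }p\ge2,\end{cases}
\]
where $S'$ is the Jacobian matrix of $S$. This matrix is symmetric and has norm at most $(p-1)|\xi|^{p-2}$. To a test pair $(\varphi,\sigma)\in\pz\times\Sigma$ we assign the penalty
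\[
P_v(\varphi,\sigma):=\int_\Omega\Big[\Phi_2(|\nabla v|,|\nabla\varphi|)+\Phi_m^*\big(|\nabla v|,|H(\nabla v)\nabla\varphi-\sigma|\big)\Big]\dd x.
\]
For $2\le p\le4$, the second integrand is simply $\frac1{p'}|S'(\nabla v)\nabla\varphi-\sigma|^{p'}$. We then define
\begin{equation}\label{def:J}
\calJ(v):=\sup_{(\varphi,\sigma)\in\pz\times\Sigma}\Big\{\langle R(v),\varphi\rangle-\langle\sigma\cdot\mathbf n,B(v)\rangle-P_v(\varphi,\sigma)\Big\}.
\end{equation}
The proposed loss is
\begin{equation}\label{def:L}
\calL(v):=\chi(\calJ(v))+\Big|\int_{\partial\Omega}B(v)\dd s\Big|,\qquad
\chi(t):=\begin{cases}t^{1/p}&\text{if }p\le4,\\ \min\{t^{1/4},t^{1/p}\}&\text{if }p>4.\end{cases}
\end{equation}
The boundary integral fixes the additive constant, which $\calJ$ does not detect. The function $\chi$ is increasing, concave, and subadditive. It normalizes $\calL$ in the same way as $\calL_0$, so that the loss is at most of the order of the error.

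Like a dual norm, \eqref{def:J} is a concave maximization problem that involves only $v$ and the data. The expression in braces is affine and continuous in $(f,g)$. Therefore $\calJ$ is convex in the data, and $\calL$ is weakly lower semicontinuous in the data.

Measuring test functions through the adjoint operator is the idea behind optimal test norms in Petrov--Galerkin methods \cite{DG,DHSW}, and linearized adjoints are the basis of dual-weighted residual estimates \cite{BR}. In our setting the linearized operator need not be invertible, and the first term of $P_v$ controls the linearization error.

\section{Error estimates for approximate solutions}\label{sec:err}

Throughout this section, we assume \eqref{setup} and write
\[
\calE(v,w):=\int_\Omega D_m(\nabla v,\nabla w)\dd x,\qquad\kappa:=\min\Big\{\frac p2,1,\frac4p\Big\},\qquad\Lambda(t):=t+t^\kappa.
\]
For $2\le p\le4$, we have $\calE(v,w)=\|\nabla(v-w)\|_p^p$. Our aim is to prove that $\calJ(v)\simeq\calE(v,u^*)$. The argument uses the function
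\[
\Psi(\xi;\zeta,\tau):=\Phi_m(|\xi|,|\zeta-\xi|)+\Phi_2^*\big(|\xi|,|\tau-S(\xi)-H(\xi)(\zeta-\xi)|\big),
\]
which is convex in $(\zeta,\tau)\in\R^d\times\R^d$. The following lemma is the main step, and its proof shows where the threshold $4$ comes from.

\begin{lemma}\label{lem:key}
For all $\xi,\xi',\zeta,\tau\in\R^d$, we have
\begin{equation}\label{key}
\Psi(\xi;\zeta,\tau)\simeq D_m(\xi,\zeta)+G(\zeta,\tau),
\end{equation}
and consequently
\begin{equation}\label{shift}
\Psi(\xi;\zeta,\tau)\lesssim\Psi(\xi';\zeta,\tau)+D_m(\xi,\xi').
\end{equation}
\end{lemma}

\begin{proof}
Estimate \eqref{shift} follows from \eqref{key} and \eqref{D2}. To prove \eqref{key}, recall from \eqref{D1} that the first term of $\Psi$ is comparable to $D_m(\xi,\zeta)$.

(Case $p<2$) Write $\tau=S(z)$. Since $m=2$ and $H=0$, \eqref{D3} and \eqref{D2} give
\[
\Psi(\xi;\zeta,\tau)\simeq D_2(\xi,\zeta)+D_2(\xi,z)\simeq D_2(\xi,\zeta)+D_2(\zeta,z)\simeq D_2(\xi,\zeta)+G(\zeta,\tau).
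\]

(Case $p\ge2$, $|\zeta-\xi|\ge\frac12|\xi|$) Let $\rho:=|\xi|+|\zeta|$. Then $\rho\le5|\zeta-\xi|$, so $D_m(\xi,\zeta)\simeq\rho^p$. Applying \eqref{growth} separately for $t\le\rho^{p-1}$ and $t>\rho^{p-1}$, we obtain
\[
\rho^p+\Phi_2^*(|\xi|,t)\simeq\rho^p+t^{p'}.
\]
Since $|S(\xi)+H(\xi)(\zeta-\xi)|\lesssim\rho^{p-1}$, it follows that $\Psi(\xi;\zeta,\tau)\simeq\rho^p+|\tau|^{p'}$. By Young's inequality, we also have $\rho^p+G(\zeta,\tau)\simeq\rho^p+|\tau|^{p'}$.

(Case $p\ge2$, $|\zeta-\xi|<\frac12|\xi|$) On the segment from $\xi$ to $\zeta$, the second derivatives of $S$ are bounded by $C_p|\xi|^{p-3}$. Hence the Taylor remainder $z:=S(\zeta)-S(\xi)-H(\xi)(\zeta-\xi)$ satisfies $|z|\lesssim|\xi|^{p-3}|\zeta-\xi|^2$. As $p'\le2$, we have $\Phi_2^*(a,t)\le\frac12a^{2-p}t^2$. Using $m\le4$, we deduce that
\begin{equation}\label{remainder}
\Phi_2^*(|\xi|,|z|)\lesssim|\xi|^{p-4}|\zeta-\xi|^4\le|\xi|^{p-m}|\zeta-\xi|^m\simeq D_m(\xi,\zeta).
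\end{equation}
The second term of $\Psi$ equals $\Phi_2^*(|\xi|,|\tau-S(\zeta)+z|)$. Thus \eqref{doubling} and \eqref{remainder} yield
\[
\Psi(\xi;\zeta,\tau)\simeq D_m(\xi,\zeta)+\Phi_2^*(|\xi|,|\tau-S(\zeta)|).
\]
Since $|\xi|\simeq|\zeta|$, the last term is comparable to $\Phi_2^*(|\zeta|,|\tau-S(\zeta)|)$, and hence to $G(\zeta,\tau)$ by \eqref{D3}.
\end{proof}

Next, we express the loss in terms of $\Psi$. For linear subspaces $V\subset\pz$ and $\Sigma'\subset\Sigma$, let $\calJ_{V,\Sigma'}(v)$ be the supremum in \eqref{def:J} restricted to $V\times\Sigma'$. We write $X\perp Y$ if $\int_\Omega X\cdot Y\dd x=0$.

\begin{proposition}\label{prop:dual}
For every $v\in\ps$,
\begin{equation}\label{dual}
\calJ_{V,\Sigma'}(v)=\min_{(X,Y)}\int_\Omega\Psi(\nabla v;X,Y)\dd x,
\end{equation}
where the minimum is taken over all $(X,Y)\in L^p(\Omega)^d\times L^{p'}(\Omega)^d$ such that
\begin{equation}\label{admissible}
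X-\nabla u^*\perp\Sigma',\qquad Y-S(\nabla u^*)\perp\nabla V.
\end{equation}
In particular, $\calJ_{V,\Sigma'}(v)\lesssim\calE(v,u^*)$.
\end{proposition}

\begin{proof}
Let $\xi:=\nabla v$ and $H:=H(\nabla v)$. By H\"older's inequality, multiplication by $H$ is bounded from $L^p(\Omega)^d$ to $L^{p'}(\Omega)^d$. For $(\eta,\sigma)\in L^p(\Omega)^d\times L^{p'}(\Omega)^d$, define
\[
F(\eta,\sigma):=\int_\Omega\Big[\Phi_2(|\xi|,|\eta|)+\Phi_m^*(|\xi|,|H\eta-\sigma|)-(S(\xi)-S(\nabla u^*))\cdot\eta+(\xi-\nabla u^*)\cdot\sigma\Big]\dd x.
\]
This functional is convex and, by \eqref{growth}, bounded on bounded sets. It is therefore continuous. Since $u^*$ solves \eqref{pde}, the expression in braces in \eqref{def:J} equals $-F(\nabla\varphi,\sigma)$.

Every bounded linear functional on $L^p(\Omega)^d\times L^{p'}(\Omega)^d$ has the form
\[
\lambda(\eta,\sigma)=\int_\Omega\big[(S(\nabla u^*)-Y)\cdot\eta+(X-\nabla u^*)\cdot\sigma\big]\dd x,
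\]
and it annihilates $T:=\nabla V\times\Sigma'$ exactly when \eqref{admissible} holds. With the invertible substitution $\sigma=H\eta+z$ and the symmetry of $H$, we obtain
\begin{align*}
\lambda(\eta,\sigma)-F(\eta,\sigma)&=\int_\Omega\Big[\big(S(\xi)+H(X-\xi)-Y\big)\cdot\eta-\Phi_2(|\xi|,|\eta|)\Big]\dd x\\
&\quad+\int_\Omega\Big[(X-\xi)\cdot z-\Phi_m^*(|\xi|,|z|)\Big]\dd x.
\end{align*}
We maximize pointwise in $\eta$ and $z$. The maximizers belong to $L^p(\Omega)^d$ and $L^{p'}(\Omega)^d$, because $\partial_t\Phi_2^*(a,t)\le\max\{a,t^{p'-1}\}$ and $\partial_t\Phi_m(a,t)\le\max\{a,t\}^{p-1}$. Hence $F^*(\lambda)=\int_\Omega\Psi(\xi;X,Y)\dd x$, and \eqref{dual} follows from \eqref{FR}. For the last assertion, choose $(X,Y)=(\nabla u^*,S(\nabla u^*))$ and use \eqref{key}.
\end{proof}

For the reverse bound, we combine Lemma \ref{lem:key} with the Prager--Synge argument for convex energies; see \cite{Repin,GO}.

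\begin{proposition}\label{prop:PS}
Let $v_i\in\ps$, $X_i\in L^p(\Omega)^d$, and $Y_i\in L^{p'}(\Omega)^d$ for $i=1,2$. If $X_1-X_2\perp Y_1-Y_2$, then
\[
\calE(v_1,v_2)\lesssim\int_\Omega\big[\Psi(\nabla v_1;X_1,Y_1)+\Psi(\nabla v_2;X_2,Y_2)\big]\dd x.
\]
\end{proposition}

\begin{proof}
The definition of $G$ gives the pointwise identity
\[
G(X_1,Y_2)+G(X_2,Y_1)=G(X_1,Y_1)+G(X_2,Y_2)+(X_1-X_2)\cdot(Y_1-Y_2).
\]
By \eqref{D2}, with intermediate point $S^{-1}(Y_2)$, and by \eqref{D3}, we have $D_2(X_1,X_2)\lesssim G(X_1,Y_2)+G(X_2,Y_2)$. Integrating and using $G\ge0$, we find
\[
\int_\Omega D_2(X_1,X_2)\dd x\lesssim\int_\Omega\big[G(X_1,Y_1)+G(X_2,Y_2)\big]\dd x.
\]
Moreover, \eqref{D2} and $D_m\le D_2$ imply
\[
D_m(\nabla v_1,\nabla v_2)\lesssim D_m(\nabla v_1,X_1)+D_2(X_1,X_2)+D_m(\nabla v_2,X_2).
\]
The assertion now follows from \eqref{key}.
\end{proof}

It remains to compare $\calE$ with the Sobolev norm.

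\begin{lemma}\label{lem:conv}
For every $v\in\ps$,
\[
C^{-1}\chi(\calE(v,u^*))\le\|\nabla(v-u^*)\|_p\le C\Lambda\big(\chi(\calE(v,u^*))\big).
\]
\end{lemma}

\begin{proof}
Let $t:=\|\nabla(v-u^*)\|_p$ and $E:=\calE(v,u^*)$, so that $\||\nabla v|+|\nabla u^*|\|_p\le2M+t$. For $2\le p\le4$, we have $\chi(E)=t$.

(Case $p>4$) The bound $|\xi-\zeta|^p\le D_4(\xi,\zeta)$ and H\"older's inequality give $t^p\le E\le(2M+t)^{p-4}t^4$. Thus $E^{1/4}\le Ct$ if $t\le1$, and $E^{1/p}\le Ct$ if $t\ge1$. Furthermore, $t\le E^{1/p}$, and $E^{1/p}$ equals either $\chi(E)^{4/p}$ or $\chi(E)$.

(Case $p<2$) Here $E\le t^p$. On any measurable set, H\"older's inequality with exponents $\frac2p$ and $\frac2{2-p}$ gives
\begin{equation}\label{holder}
\|X_1-X_2\|_{L^p}^2\le\big\||X_1|+|X_2|\big\|_{L^p}^{2-p}\int D_2(X_1,X_2)\dd x.
\end{equation}
Hence $t^2\le(2M+t)^{2-p}E$. This yields $t\le C\chi(E)^{p/2}$ if $t\le1$, and $t\le C\chi(E)$ if $t\ge1$.
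\end{proof}

We can now prove the two main estimates.

\begin{theorem}[\textit{A posteriori} estimate]\label{thm:post}
Assume \eqref{setup}. For every $v\in\ps$,
\begin{equation}\label{equiv}
\calJ(v)\simeq\calE(v,u^*),
\end{equation}
with constants depending only on $p$, and
\begin{equation}\label{post}
C^{-1}\calL(v)\le\|v-u^*\|_{1,p}\le C\big(\calL(v)+\calL(v)^\kappa\big).
\end{equation}
In particular, if $2\le p\le4$, then
\[
C^{-1}\calL(v)\le\|v-u^*\|_{1,p}\le C\calL(v),
\]
where $C$ depends only on $p$ and $\Omega$.
\end{theorem}

\begin{proof}
Proposition \ref{prop:dual} gives $\calJ(v)\lesssim\calE(v,u^*)$. Let $(X,Y)$ be a minimizer in \eqref{dual} for $V=\pz$ and $\Sigma'=\Sigma$. By \eqref{admissible}, the field $Y-S(\nabla u^*)$ belongs to $\Sigma$, and it is therefore orthogonal to $X-\nabla u^*$. We apply Proposition \ref{prop:PS} to the triples $(v,X,Y)$ and $(u^*,\nabla u^*,S(\nabla u^*))$. Since $\Psi(\xi;\xi,S(\xi))=0$, we obtain $\calE(v,u^*)\lesssim\calJ(v)$.

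Estimate \eqref{post} follows from \eqref{equiv}, Lemma \ref{lem:conv}, and \eqref{poincare} with $w=v-u^*$. The number $M$ enters only through Lemma \ref{lem:conv}, and only when $p\notin[2,4]$.
\end{proof}

As in \cite{CKK}, we denote the optimization error by $\delta(v_\theta):=\calL(v_\theta)-\inf_{w\in\NN_\Theta}\calL(w)$.

\begin{theorem}[C\'ea's lemma]\label{thm:cea}
Assume \eqref{setup}, let $v_\theta\in\NN_\Theta$, and set $\varepsilon:=\delta(v_\theta)+\dist(u^*,\NN_\Theta)$. Then
\[
\|v_\theta-u^*\|_{1,p}\le C\begin{cases}\varepsilon^{p/2}+\varepsilon&\text{if }1<p<2,\\ \varepsilon&\text{if }2\le p\le4,\\ \varepsilon^{4/p}+\varepsilon&\text{if }p>4.\end{cases}
\]
The constant is independent of $\NN_\Theta$. For $2\le p\le4$, it depends only on $p$ and $\Omega$.
\end{theorem}

\begin{proof}
The first inequality in \eqref{post} gives $\inf_{\NN_\Theta}\calL\le C\dist(u^*,\NN_\Theta)$, so $\calL(v_\theta)\le C\varepsilon$. The second inequality in \eqref{post} completes the proof.
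\end{proof}

\begin{corollary}[\textit{A priori} estimate]\label{cor:rate}
Assume \eqref{setup}, let $u^*\in W^{k,p}(\Omega)$ for an integer $k\ge2$, and let $\epsilon>0$. For each $n$, there is a class $\NN_{\Theta_n}$ of $\tanh$ networks with $\mathcal O(n)$ parameters such that every $v_\theta\in\NN_{\Theta_n}$ satisfies
\[
\|v_\theta-u^*\|_{1,p}\le C_{k,\epsilon}\,\Lambda\Big(\delta(v_\theta)+n^{-\frac{k-1-\epsilon}{d}}\|u^*\|_{k,p}\Big).
\]
\end{corollary}

\begin{proof}
Combine Theorems \ref{thm:cea} and \ref{thm:GR}.
\end{proof}

For $2\le p\le4$, minimization of $\calL$ thus retains the full approximation rate of the networks. At $p=4$, the order is three times that of \cite[Corollary 4.8]{CKK}.

\medskip

In a computation, the supremum in \eqref{def:J} must be truncated. We now show that this can be done without lowering the exponent. Let $\Omega=(0,\pi)^d$, let $e_1,\dots,e_d$ be the coordinate vectors, and for $N\in\mathbb N$ set
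\begin{align*}
V_N&:=\operatorname{span}\Big\{\prod_{j}\sin(k_jx_j):k\in\{1,\dots,N\}^d\Big\},\\
W_N&:=\operatorname{span}\Big\{e_i\cos(k_ix_i)\prod_{j\ne i}\sin(k_jx_j):k\in\{0,\dots,N\}^d,\ 1\le i\le d\Big\},
\end{align*}
and $\Sigma_N:=W_N\cap\Sigma$. These spaces have dimension $\mathcal O(N^d)$.

Let $\T=(-\pi,\pi]^d$ be the torus. For a vector field $X$ on $\Omega$, let $\widetilde X$ be the extension to $\T$ whose $i$th component is even in $x_i$ and odd in the other variables. We use the Jackson kernel
\[
K_N(y):=c_N\prod_{j=1}^d\Big(\frac{\sin(\nu y_j/2)}{\sin(y_j/2)}\Big)^6,\qquad\nu:=\lfloor N/3\rfloor+1,\qquad\int_\T K_N\dd y=1.
\]
It is a nonnegative trigonometric polynomial, even and of degree at most $N$ in each variable. It satisfies (see \cite[Chapter 7]{DL})
\begin{equation}\label{moments}
\int_\T|y|^sK_N(y)\dd y\le CN^{-s}\qquad\text{for }1\le s\le4.
\end{equation}
We measure the unresolved part of a function by
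\[
\osc_N(v):=2^{-d}\int_\T\int_\T K_N(y)\,D_m\big(\widetilde{\nabla v}(x),\widetilde{\nabla v}(x-y)\big)\dd x\dd y,
\]
which does not involve the data. The truncated loss is
\[
\calL_N(v):=\chi\big(\calJ_{V_N,\Sigma_N}(v)+\osc_N(v)\big)+\Big|\int_{\partial\Omega}B(v)\dd s\Big|.
\]
It depends on $f$ only through $N^d$ sine coefficients. Let $\delta_N(v_\theta):=\calL_N(v_\theta)-\inf_{\NN_\Theta}\calL_N$.

\begin{theorem}[C\'ea's lemma with finitely many test functions]\label{thm:finite}
Assume \eqref{setup} with $\Omega=(0,\pi)^d$. Every $v_\theta\in\NN_\Theta$ satisfies
\[
\|v_\theta-u^*\|_{1,p}\le C\Lambda\big(\delta_N(v_\theta)+\dist(u^*,\NN_\Theta)+\chi(\omega_N)\big),
\]
where $\omega_N:=\min\{\osc_N(u^*),\sup_{w\in\NN_\Theta}\osc_N(w)\}$. Moreover:
\begin{itemize}
\item[(1)] If $\|w\|_{2,\infty}\le L$ for all $w\in\NN_\Theta$, then $\chi(\omega_N)\le CLN^{-1/p}$.
\item[(2)] If $g=0$ and $u^*\in W^{2,p}(\Omega)$, then $\chi(\omega_N)\le CN^{-1}\|u^*\|_{2,p}$.
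\end{itemize}
\end{theorem}

\begin{proof}
(Step 1: orthogonality) Let $QX:=(K_N*\widetilde X)|_\Omega$. The operator $Q$ multiplies the sine-cosine coefficients of each component by real numbers, which vanish for frequencies above $N$. Hence $Q$ maps into $W_N$, and $\int_\Omega QX\cdot Y\dd x=\int_\Omega X\cdot QY\dd x$.

If $\varphi\in\pz$, its odd extension $\tilde\varphi$ belongs to $W^{1,p}(\T)$ and has gradient $\widetilde{\nabla\varphi}$. Thus $Q\nabla\varphi=\nabla(K_N*\tilde\varphi)\in\nabla V_N$. By symmetry, $Y\perp\nabla V_N$ implies $QY\in\Sigma_N$, and then also $Q^2Y\in\Sigma_N$. Using symmetry once more, we conclude that
\begin{equation}\label{Qorth}
X\perp\Sigma_N\ \text{ and }\ Y\perp\nabla V_N\quad\Longrightarrow\quad QX\perp QY.
\end{equation}

(Step 2: smoothing) Let $v\in\ps$ and $\xi:=\widetilde{\nabla v}$. Jensen's inequality and \eqref{shift} give, for almost every $x\in\T$,
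\begin{align*}
&\Psi\big(\xi(x);(K_N*\widetilde X)(x),(K_N*\widetilde Y)(x)\big)\\
&\qquad\lesssim\int_\T K_N(y)\Big[\Psi\big(\xi(x-y);\widetilde X(x-y),\widetilde Y(x-y)\big)+D_m(\xi(x),\xi(x-y))\Big]\dd y.
\end{align*}
Convolution with $K_N$ preserves the parities, and $\Psi$ is unchanged when the same reflection acts on its three arguments. Integration over $\T$ therefore yields
\begin{equation}\label{Qstab}
\int_\Omega\Psi(\nabla v;QX,QY)\dd x\lesssim\int_\Omega\Psi(\nabla v;X,Y)\dd x+\osc_N(v).
\end{equation}
Now let $(X,Y)$ be a minimizer in \eqref{dual} for $V_N$ and $\Sigma_N$. By \eqref{admissible} and \eqref{Qorth}, Proposition \ref{prop:PS} applies to the triples $(v,QX,QY)$ and $(u^*,Q\nabla u^*,QS(\nabla u^*))$. Using \eqref{Qstab} for each triple, we obtain
\begin{equation}\label{relN}
\calE(v,u^*)\lesssim\calJ_{V_N,\Sigma_N}(v)+\osc_N(v)+\osc_N(u^*).
\end{equation}

(Step 3: comparison) By \eqref{D2}, we have $\osc_N(v_1)\lesssim\osc_N(v_2)+\calE(v_1,v_2)$ for all $v_1,v_2$. Together with Proposition \ref{prop:dual}, this gives, for each $w\in\NN_\Theta$,
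\[
\calJ_{V_N,\Sigma_N}(w)+\osc_N(w)+\osc_N(u^*)\lesssim\calE(w,u^*)+\omega_N.
\]
Hence, by \eqref{relN}, Lemma \ref{lem:conv}, and \eqref{poincare},
\begin{align*}
\chi(\calE(v_\theta,u^*))+\Big|\int_{\partial\Omega}B(v_\theta)\dd s\Big|
&\le C\big(\delta_N(v_\theta)+\calL_N(w)+\chi(\osc_N(u^*))\big)\\
&\le C\big(\delta_N(v_\theta)+\|w-u^*\|_{1,p}+\chi(\omega_N)\big).
\end{align*}
We take the infimum over $w$ and apply Lemma \ref{lem:conv} and \eqref{poincare} again to obtain the error estimate.

(Step 4: the truncation error) In case (1), the field $\widetilde{\nabla w}$ has supremum and total variation on $\T$ at most $CL$. Since $D_m(\xi,\zeta)\le(|\xi|+|\zeta|)^{p-1}|\xi-\zeta|$, \eqref{moments} gives $\osc_N(w)\le CL^p/N$, and we use $\chi(t)\le t^{1/p}$.

In case (2), the odd extension of $u^*$ belongs to $W^{2,p}(\T)$. Thus $\xi:=\widetilde{\nabla u^*}$ satisfies $\|\xi-\xi(\cdot-y)\|_{L^p(\T)}\le C|y|\,\|u^*\|_{2,p}$. With $q:=\min\{p,4\}$, we have
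\[
\int_\T D_m(\xi(x),\xi(x-y))\dd x\le C\|\xi-\xi(\cdot-y)\|_{L^p(\T)}^q.
\]
This follows from the pointwise bound for $p\le4$, and from H\"older's inequality and \eqref{setup} for $p>4$. By \eqref{moments}, $\osc_N(u^*)\le C(N^{-1}\|u^*\|_{2,p})^q$, and we use $\chi(t)\le t^{1/q}$.
\end{proof}

\begin{remark}
In case (1), the number of test functions needed for a given tolerance is polynomial in $L$ and in the inverse tolerance, however rough the data are. In case (2) with $2\le p\le4$, the choice $N^d\approx n$ gives the rate $n^{-(1-\epsilon)/d}$, up to the optimization error, with $\mathcal O(n)$ parameters and $\mathcal O(n)$ test functions.
\end{remark}

\section{Error estimates for parametric problems}\label{sec:para}

Following \cite{KZ,CKK}, we now let $p$, $f$, and $g$ depend on a parameter $\mu$ in a set $\calP\subset\R^{d_\calP}$ that carries a probability measure $\eta$. For each $\mu$, let $u^*(\mu,\cdot)$ be the solution of \eqref{pde}, and let $\calL_\mu$ be the loss \eqref{def:L}. We assume that
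\begin{equation}\label{setup:para}
1<p^-\le p(\mu)\le p^+<\infty,\qquad\text{and \eqref{setup} holds for every $\mu$ with the same $M$}.
\end{equation}
The networks are now functions on $\calP\times\Omega$. We set
\[
\|w\|_\calP:=\int_\calP\|w(\mu,\cdot)\|_{1,p(\mu)}\dd\eta,\qquad\calL_\calP(v):=\int_\calP\calL_\mu(v(\mu,\cdot))\dd\eta,
\]
where all integrands are assumed to be measurable. Let $\delta_\calP(v_\theta):=\calL_\calP(v_\theta)-\inf_{\NN_\Theta}\calL_\calP$ and
\[
\kappa_*:=\min\Big\{\frac{p^-}2,1,\frac4{p^+}\Big\},\qquad\Lambda_*(t):=t+t^{\kappa_*}.
\]

\begin{theorem}[\textit{A posteriori} estimate and C\'ea's lemma]\label{thm:para}
Assume \eqref{setup:para}. Every $v_\theta\in\NN_\Theta$ with $\|v_\theta\|_\calP<\infty$ satisfies
\begin{gather*}
C^{-1}\calL_\calP(v_\theta)\le\|v_\theta-u^*\|_\calP\le C\Lambda_*(\calL_\calP(v_\theta)),\\
\|v_\theta-u^*\|_\calP\le C\Lambda_*\Big(\delta_\calP(v_\theta)+\inf_{w\in\NN_\Theta}\|w-u^*\|_\calP\Big),
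\end{gather*}
where $C$ depends only on $p^\pm$, $\Omega$, and $M$. Both estimates are linear if $2\le p^-\le p^+\le4$.
\end{theorem}

\begin{proof}
The constants in \eqref{post} are uniform for $p\in[p^-,p^+]$. Since $\kappa_*\le\kappa(p(\mu))\le1$, we have $t+t^{\kappa(p(\mu))}\le2\Lambda_*(t)$. Integrating \eqref{post} and applying Jensen's inequality to the concave function $\Lambda_*$ gives the first line. The second follows from the first, as in Theorem \ref{thm:cea}.
\end{proof}

The corresponding exponents in \cite[Section 5]{CKK} are $\frac1{p^+-1}$ when $p^->2$ and $p^--1$ when $p^+<2$. The exponent $\kappa_*$ is strictly larger in both cases, and neither restriction is needed here.

\begin{corollary}[\textit{A priori} estimate]
Assume \eqref{setup:para}, let $\calP$ be a box with normalized Lebesgue measure, let $u^*\in W^{k,p^+}(\calP\times\Omega)$ for an integer $k\ge2$, and let $\epsilon>0$. For each $n$, there is a class $\NN_{\Theta_n}$ of $\tanh$ networks with $\mathcal O(n)$ parameters such that every $v_\theta\in\NN_{\Theta_n}$ satisfies
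\[
\|v_\theta-u^*\|_\calP\le C_{k,\epsilon,\calP}\,\Lambda_*\Big(\delta_\calP(v_\theta)+n^{-\frac{k-1-\epsilon}{d_\calP+d}}\|u^*\|_{W^{k,p^+}(\calP\times\Omega)}\Big).
\]
\end{corollary}

\begin{proof}
By H\"older's inequality, $\|w\|_\calP\le C_\calP\|w\|_{W^{1,p^+}(\calP\times\Omega)}$. Apply Theorem \ref{thm:GR} on $\calP\times\Omega$, and then Theorem \ref{thm:para}.
\end{proof}

\section{Optimality of the exponent}\label{sec:opt}

For $2\le p\le4$, the exponent is $1$, and no network in a class can do better than the best approximation. In this section, we show that $\kappa$ is also optimal for the remaining values of $p$. We take $g=0$, write $A(u):=-\diver S(\nabla u)$, and let $u_f\in\pz$ be the solution of $A(u_f)=f$. Constants depend only on $p$ and $\Omega$.

The construction combines two effects. First, a fine oscillation of the gradient changes the weak limit of the flux, as is familiar from compensated compactness \cite{Tartar}. Second, a thin boundary layer of low conductivity turns this small change of flux into a much larger change of the solution.

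\begin{proposition}\label{prop:ex}
Let $p<2$ or $p>4$. There are $c,C,r_0>0$ such that, for every $0<r<r_0$, one can find $v,u,u_1,u_2,\ldots\in\pz$ with norms at most $C$ and
\[
\|u_j-v\|_{1,p}\le Cr,\qquad A(u_j)\rightharpoonup A(u)\ \text{ in }\pis,\qquad\|u-v\|_{1,p}\ge cr^\kappa.
\]
\end{proposition}

\begin{proof}
Let $\varrho(x)$ be the distance from $x$ to $\partial\Omega$, and let $\Omega_h:=\{x\in\Omega:\varrho(x)>h\}$. Then $|\nabla\varrho|=1$ almost everywhere and $|\Omega\setminus\Omega_h|\le Ch$. We use a small number $\epsilon>0$, which will be fixed in Step 3. Until then, the constants do not depend on $\epsilon$, and $r$ is small in terms of $\epsilon$.

(Step 1: the construction) For $p>4$, define $b,h>0$ by
\[
(1+b)^{p-1}=\tfrac12\big((1+r)^{p-1}+(1-r)^{p-1}\big),\qquad b^{p-2}=\epsilon h^{p-1}.
\]
Then $b=\frac{p-2}2r^2+\mathcal O(r^4)$. Let $Z(t)$ be the distance from $t$ to $2\mathbb Z$, and set
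\begin{gather*}
v:=\min\{hZ(x_1/h),(\varrho-h)_+\},\qquad\psi:=\tfrac12\big(x_1+hZ(x_1/h)\big),\\
U:=\{x\in\Omega_{2h}:x_1/h\in(0,1)+2\mathbb Z\}.
\end{gather*}
Thus $|\nabla v|\le1$ in $\Omega$, $\nabla v=0$ outside $\Omega_h$, $\nabla v=\pm e_1$ in $\Omega_{2h}$, and $\nabla v=e_1$ in $U$.

For $p<2$, define $b,h>0$ by
\[
b^{p-1}=\tfrac13(2-2^{p-1})r^{p-1},\qquad b^{2-p}=\epsilon h^{2/p'}.
\]
Let $Z$ be the continuous $3$-periodic function with $Z(0)=0$, slope $1$ on $(0,2)$, and slope $-2$ on $(2,3)$. Set
\[
v:=h^{-1/p}\min\{\varrho,2h\},\qquad\psi:=x_1,\qquad U:=\Omega_{2h}.
\]
Thus $\nabla v=0$ in $U$, and $|\nabla v|=h^{-1/p}$ almost everywhere outside $U$.

In both cases, $b,h\to0$ as $r\to0$. For small $r$, we have $\|v\|_{1,p}\le C$, $|U|\ge|\Omega|/4$, $|\psi|\le C$, $|\nabla\psi|\le1$, and $\nabla\psi=e_1\mathbf 1_U$ in $\Omega_{2h}$. We define
\[
u_j:=v+r\min\Big\{\frac{Z(jx_1)}j,\ \inf_{y\notin U}|x-y|\Big\},\qquad\zeta:=\nabla v+be_1\mathbf 1_U.
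\]
Then $u_j=v$ outside $U$, and $|\nabla(u_j-v)|\le2r$. In $U$, we have $\nabla u_j=\nabla v+rZ'(jx_1)e_1$, except on a set whose measure tends to zero as $j\to\infty$. By the choice of $b$, the mean of $S(\nabla v+rZ'(t)e_1)$ over a period equals $S(\nabla v+be_1)$ in $U$. Since rapidly oscillating periodic functions converge weakly to their means, $S(\nabla u_j)\rightharpoonup S(\zeta)$ in $L^{p'}(\Omega)^d$.

Let $u\in\pz$ solve $A(u)=-\diver S(\zeta)$. Then $A(u_j)\rightharpoonup A(u)$, and testing with $u$ gives $\|\nabla u\|_p\le\|\zeta\|_p\le C$.

(Step 2: $\nabla u$ is close to $\zeta$ in the interior) The function $u$ minimizes $\int_\Omega G(\nabla w,S(\zeta))\dd x$ over $w\in\pz$. By \eqref{D3},
\[
I:=\int_\Omega D_2(\nabla u,\zeta)\dd x\lesssim\int_\Omega D_2(\nabla w,\zeta)\dd x\qquad\text{for }w:=v+b\psi\min\{1,\varrho/h\}.
\]
Here $|\nabla w-\zeta|$ vanishes in $\Omega_{2h}$, is at most $b$ in $\Omega_h\setminus\Omega_{2h}$, and is at most $Cb/h$ in $\Omega\setminus\Omega_h$.

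If $p>4$, then $|\zeta|\le1$ in $\Omega_h\setminus\Omega_{2h}$ and $\zeta=0$ outside $\Omega_h$. Hence
\[
I\le C(hb^2+h^{1-p}b^p)=C(h+\epsilon)b^2.
\]
In $\Omega_{2h}$, we have $|\zeta|\ge1$, and therefore $|\nabla u-\zeta|^2\le D_2(\nabla u,\zeta)$.

If $p<2$, then $D_2(\nabla w,\zeta)\le|\zeta|^{p-2}|\nabla w-\zeta|^2$, with $|\zeta|=h^{-1/p}$ outside $\Omega_{2h}$. Hence
\[
I\le Ch\cdot h^{\frac{2-p}p}\cdot\frac{b^2}{h^2}=Ch^{-2/p'}b^2=C\epsilon b^p.
\]
In $\Omega_{2h}$, we have $|\zeta|=b$. By \eqref{holder}, the number $t:=\|\nabla u-\zeta\|_{L^p(\Omega_{2h})}$ satisfies $t^2\le C\epsilon b^p(b+t)^{2-p}$. For small $\epsilon$, this excludes $t>b$ and gives $t\le C\epsilon^{1/2}b$.

In both cases, we arrive at
\begin{equation}\label{interior}
\int_{\Omega_{2h}}|\nabla u-\zeta|\dd x\le C(h+\epsilon)^{1/2}b.
\end{equation}

(Step 3: concentration in the layer) We fix $\epsilon$, and then $r_0$, so small that the right-hand side of \eqref{interior} is at most $b|\Omega|/8$. Then
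\[
\int_{\Omega_{2h}}\partial_1(u-v)\dd x\ge b|U|-\frac{b|\Omega|}8\ge\frac{b|\Omega|}8.
\]
Since $u-v\in\pz$, the integral of $\partial_1(u-v)$ over $\Omega$ vanishes. Consequently,
\[
\frac{b|\Omega|}8\le\int_{\Omega\setminus\Omega_{2h}}|\nabla(u-v)|\dd x\le Ch^{1/p'}\|\nabla(u-v)\|_p.
\]
For $p>4$, we have $h^{1/p'}\le Cb^{1-2/p}$, so $\|\nabla(u-v)\|_p\ge cb^{2/p}\ge cr^{4/p}$. For $p<2$, we have $h^{1/p'}\le Cb^{1-p/2}$, so $\|\nabla(u-v)\|_p\ge cb^{p/2}\ge cr^{p/2}$.
\end{proof}

By a \emph{finite method} we mean a deterministic procedure that requests finitely many numbers $\langle f,\varphi_i\rangle$ with $\varphi_i\in\pz$, and then returns a function $\hat u(f)\in\ps$. Each test function, and the decision to stop, may depend on the earlier answers. Conforming Galerkin methods, variational PINNs with finite test spaces, and the minimization of $\calL_N$ are examples.

Let $\NN_1\subset\NN_2\subset\cdots$ be any classes whose union is dense in $\ps$. For instance, $\NN_n$ may consist of all $\tanh$ networks with at most $n$ parameters, each of modulus at most $n$.

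\begin{theorem}[Optimality]\label{thm:opt}
Let $p<2$ or $p>4$. There are $c,C,M_0,r_0>0$ with the following properties.
\begin{itemize}
\item[(1)] Let $\mathcal M(w,f)\ge0$ be a loss that is weakly sequentially lower semicontinuous in $f\in\pis$. Suppose that, for some $C_1,\beta>0$,
\[
\mathcal M(w,f)\le C_1\|w-u_f\|_{1,p}\qquad\text{and}\qquad\|w-u_f\|_{1,p}\le C_1\mathcal M(w,f)^\beta
\]
whenever $w\in\bigcup_n\NN_n$ and $\|w\|_{1,p},\|u_f\|_{1,p}\le M_0$. Then $\beta\le\kappa$.
\item[(2)] For every $0<r<r_0$, there is an $n$ such that, for every finite method, some $f$ with $\|u_f\|_{1,p}\le M_0$ satisfies
\[
\dist(u_f,\NN_n)\le Cr\qquad\text{and}\qquad\|\hat u(f)-u_f\|_{1,p}\ge cr^\kappa.
\]
\end{itemize}
\end{theorem}

\begin{proof}
Let $v,u,u_j$ be given by Proposition \ref{prop:ex}, and let $f:=A(u)$. Note that $\kappa<1$.

(1) Choose $w\in\bigcup_n\NN_n$ with $\|w-v\|_{1,p}\le r$. By lower semicontinuity,
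\[
\mathcal M(w,f)\le\liminf_{j\to\infty}\mathcal M(w,A(u_j))\le C_1\sup_j\|w-u_j\|_{1,p}\le CC_1r.
\]
Hence $cr^\kappa-r\le\|w-u\|_{1,p}\le C_1(CC_1r)^\beta$. Letting $r\to0$ gives $\beta\le\kappa$.

(2) Choose $n$ such that both $u$ and $v$ are within distance $r$ of $\NN_n$. Run the method on $f$, and let $\varphi_1,\dots,\varphi_K$ be a basis of the span of the requested test functions. Choose $\lambda_1,\dots,\lambda_K\in\pis$ biorthogonal to this basis, and set
\[
f_j:=A(u_j)-\sum_{i=1}^K\langle A(u_j)-f,\varphi_i\rangle\lambda_i.
\]
The method receives the same answers for $f_j$ as for $f$, so $\hat u(f_j)=\hat u(f)$.

By weak convergence, $\|f_j-A(u_j)\|_{\pis}\to0$. In particular, the solutions $u_{f_j}$ are bounded in $\pz$, and Lemma \ref{lem:alg} gives
\[
\int_\Omega D_2(\nabla u_{f_j},\nabla u_j)\dd x\lesssim\langle f_j-A(u_j),u_{f_j}-u_j\rangle\to0.
\]
Using $|\xi-\zeta|^p\le D_2(\xi,\zeta)$ for $p>4$, and \eqref{holder} for $p<2$, we obtain $\|u_{f_j}-u_j\|_{1,p}\to0$. For large $j$, it follows that
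\[
\dist(u_{f_j},\NN_n)\le Cr,\qquad\|u_{f_j}-u_f\|_{1,p}\ge cr^\kappa-Cr\ge\tfrac c2r^\kappa,
\]
after decreasing $r_0$ if necessary. The common output is therefore at distance at least $\frac c4r^\kappa$ from $u_f$ or from $u_{f_j}$.
\end{proof}

\begin{remark}
Let $\Omega=(0,\pi)^d$, and let $\NN_n$ be the bounded $\tanh$ classes above. Call $\beta$ attainable if, for every $M$, there is a constant $C$ with the following property: for all $n$ and $\varepsilon>0$, some finite method satisfies
\[
\|\hat u(f)-u_f\|_{1,p}\le C\dist(u_f,\NN_n)^\beta+\varepsilon\qquad\text{whenever }\|u_f\|_{1,p}\le M\text{ and }\dist(u_f,\NN_n)\le1.
\]
Theorem \ref{thm:finite}(1) shows that $\kappa$ is attainable. For $p\notin[2,4]$, Theorem \ref{thm:opt}(2) with $\varepsilon=r$ shows that no larger exponent is. These lower bounds concern the general data \eqref{setup}. They do not exclude better rates under additional assumptions on the solution.
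\end{remark}

\section{Conclusion}\label{sec:concl}

We have constructed a residual loss for the $p$-Laplace equation whose \textit{a posteriori} and C\'ea estimates in $W^{1,p}$ hold with the exponent $\min\{\frac p2,1,\frac4p\}$. This exponent is optimal for weakly lower semicontinuous losses and for finite methods. For $2\le p\le4$, the loss is equivalent to the error, and its minimizers over any class of networks are quasi-optimal. The threshold $p=4$ comes from the quadratic linearization error of the flux, which appears both in the upper bound \eqref{remainder} and in the oscillations of Proposition \ref{prop:ex}.

Our analysis assumes exact integration and keeps the optimization error as a separate term, and we have not tested the loss numerically. The effect of quadrature, the efficient solution of the inner maximization, and explicit finite test spaces on general Lipschitz domains remain to be studied.

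\end{document}
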